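# The exact exponent in the strong approximation of the empirical copula process, for every copula

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bouzebda and Zari (2008) approximated the empirical copula process $n(C_n-C)$ by a Gaussian process of Kiefer type, with almost sure error $O(n^{1/2-1/(4d)}(\log n)^{3/2})$, for copulas of class $C^2$ on $[0,1]^d$. We remove the smoothness assumption and find the best power of $n$ for each individual copula. Except for $2^{d-1}$ copulas whose empirical copula process is bounded, the infimum of the attainable exponents is $\max(1/4,\,1-s/2)$, where $s$ is the order of a second modulus of smoothness of $C$. When $s<3/2$, the lower bound holds for arbitrary sequences of centered Gaussian processes. Under a nondegeneracy condition, and when the modulus is comparable to $t^s$ with $1<s<3/2$, the optimal almost sure error is of exact order $n^{1-s/2}(\log\log n)^{s/2}$. This covers the Clayton copulas with parameter in $(-1,-2/3)$.

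*AMS Subject Classifications:* 60F17; 62G30; 62H05; 41A27.

*Keywords:* Empirical copula; Kiefer process; strong approximation; modulus of smoothness; inverse theorem.

## 1 Notations and Definitions

Consider independent copies $X_i=(X_{1i},\dots,X_{di})$, $i\ge1$, of a random vector in $\mathbb R^d$, $d\ge2$, with continuous margins $F_1,\dots,F_d$ and copula $C$. The empirical copula of Deheuvels (1979) depends only on ranks. We may therefore work with the vectors $U_i$ with coordinates $U_{ji}=F_j(X_{ji})$, whose distribution function is $C$.

Let $\tilde C_n$ be the empirical distribution function of $U_1,\dots,U_n$. Let $Q_{jn}$ be the quantile function of its $j$th margin, with $Q_{jn}(0)=0$, and put $Q_n(u)=(Q_{jn}(u_j))_{j\le d}$. For $u\in[0,1]^d$, set
$$C_n(u)=\tilde C_n(Q_n(u)),\qquad S_n(u)=n\{\tilde C_n(u)-C(u)\},\qquad Y_n(u)=n\{C_n(u)-C(u)\}.$$
Thus $Y_n$ is $\sqrt n$ times the normalized empirical copula process. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the supremum norm on the cube. Functions on the cube are extended to $\mathbb R^d$ by composition with the nearest-point projection. We put
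$$\vec f(u)=\big(f(1,\dots,1,u_j,1,\dots,1)\big)_{j\le d},\qquad \Delta_h^2f(u)=f(u+h)-2f(u)+f(u-h),$$
$$\tau_n=(n^{-1}\log\log n)^{1/2},\qquad r_n=n^{1/4}(\log n)^{1/2}(\log\log n)^{1/4}.$$

A *Kiefer process* $K$ is a continuous centered Gaussian process with
$$\mathbb E\,K(u,z)K(v,z')=(z\wedge z')\{C(u\wedge v)-C(u)C(v)\}.$$
More generally, $Z(u,n)$ is *of Kiefer type* if $Z(\cdot,n)$ is the $n$th partial sum of i.i.d. centered Gaussian processes on the cube.

For $C$ of class $C^2$ on the closed cube, Theorem 2.1 of Bouzebda and Zari (2008) gives a construction with
$$\|Y_n-\{K(\cdot,n)-\nabla C\cdot\vec K(\cdot,n)\}\|=O\big(n^{1/2-1/(4d)}(\log n)^{3/2}\big)\quad\text{a.s.}\tag{1}$$
The rate comes from the approximation of $S_n$ by Csörgő and Horváth (1988). The linearization of $Y_n$ has error $O(r_n)$ (Stute, 1984; Tsukahara, 2005), and Segers (2012) showed that this persists when the second derivatives grow at a controlled rate near the boundary. Combining his result with Dedecker, Merlevède and Rio (2014) gives $n^{1/3}$, up to logarithms, in (1). For independent margins, see also Deheuvels, Peccati and Yor (2006). These rates all require second derivatives. Without continuous first derivatives, even weak convergence can fail (Fermanian, Radulović and Wegkamp, 2004; Bücher, Segers and Volgushev, 2014).

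We ask what the best rate is for a given, arbitrary copula. Let $\Sigma(u)$ be the covariance matrix of $(\mathbb 1\{U_{j1}\le u_j\})_{j\le d}$, and let $A(u)=\Sigma(u)^{1/2}$. Define
$$\omega(t)=\sup\big\{|\Delta^2_{A(u)y}C(u)|:\ u\in[0,1]^d,\ |y|\le t\big\},\qquad s(C)=\sup\{s:\ \omega(t)=O(t^s)\text{ as }t\downarrow0\}.\tag{2}$$
This is a modulus with variable step, in the manner of Ditzian and Totik (1987). Its steps follow the fluctuations of $Q_n(u)$. Since $|C(u)-C(v)|\le\sum_j|u_j-v_j|$, we always have $s(C)\ge1$.

The gradient of $C$ exists almost everywhere and lies in $[0,1]^d$. With $\zeta,\zeta'$ independent standard normal vectors in $\mathbb R^d$, and $0<t\le1$, put
$$D_t(u)=\mathbb E\,\nabla C\big(u+tA(u)\zeta+t^2\zeta'\big),\qquad u\in[0,1]^d.$$
This is continuous in $u$, because the Gaussian law involved is nondegenerate. Let $D(u)$ be any limit point of $D_{2^{-k}}(u)$ as $k\to\infty$, and set
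$$K_t^*(u,n)=K(u,n)-D_t(u)\cdot\vec K(u,n),\qquad K^*(u,n)=K(u,n)-D(u)\cdot\vec K(u,n).$$
The process $K^*$ is of Kiefer type. If $C$ is of class $C^1$ on the cube, it is the process in (1).

Some refinements use the following condition, which holds, for instance, when $C$ has a density bounded away from zero.

**(N)** There is $\kappa>0$ such that $\Sigma(u)\succeq\kappa\,\mathrm{diag}\big(u_j(1-u_j)\big)$ for all $u\in[0,1]^d$.

Finally, $C$ is *extremal* if each $U_{j1}$ is almost surely equal to $U_{11}$ or almost surely equal to $1-U_{11}$. There are $2^{d-1}$ such copulas, and for them $\|Y_n\|\le2$.

Section 2 states the results, Section 3 applies them, and Section 4 says what remains open. All proofs are in Section 5.

## 2 Results

Let $\gamma(C)$ be the infimum of the numbers $\gamma$ for which the sample and a process $Z$ of Kiefer type can be defined on one probability space with $\|Y_n-Z(\cdot,n)\|=O(n^\gamma)$ almost surely.

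**Theorem 2.1.** *For every $d\ge2$ and every copula $C$ that is not extremal,*
$$\gamma(C)=\max\Big\{\frac14,\ 1-\frac{s(C)}2\Big\}.$$
*The value is unchanged if the bound is required only in probability. If $s(C)<3/2$, it is also unchanged if arbitrary sequences of centered Gaussian processes are allowed.*

This follows from a direct theorem and an inverse theorem, both more precise.

**Theorem 2.2.** *Let $C$ be any copula, and put $t_n=(n^{-1}\log n)^{1/2}$. Under (N), one may take $t_n=\tau_n$ instead. The sample and a Kiefer process $K$ can be defined on one probability space so that, almost surely,*
$$\|Y_n-K^*_{t_n}(\cdot,n)\|=O\big(n\,\omega(t_n)+(nt_n\log n)^{1/2}\big).\tag{3}$$
*If $\int_0^1\omega(x)x^{-2}dx<\infty$, then, almost surely, $K^*(\cdot,n)$ is continuous, does not depend on the choice of $D$, and*
$$\|Y_n-K^*(\cdot,n)\|=O\Big(nt_n\int_0^{t_n}\frac{\omega(x)}{x^2}\,dx+(nt_n\log n)^{1/2}\Big).\tag{4}$$

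The last term in (3) and (4) is $n^{1/4}(\log n)^{3/4}$ in general, and $r_n$ when $t_n=\tau_n$.

**Theorem 2.3.** *The following statements hold on every probability space carrying the sample and the Gaussian processes concerned, whatever their joint law.*

*(i) Let $b_n>0$, with $b_nn^{-1/4}$ nondecreasing. If centered Gaussian processes $Z_n$ satisfy $\|Y_n-Z_n\|=O_P(b_n)$, then*
$$n\,\omega(n^{-1/2})=O(b_n).$$

*(ii) If $C$ is not extremal, no process $Z$ of Kiefer type satisfies $\|Y_n-Z(\cdot,n)\|=o_P(n^{1/4})$.*

*(iii) Suppose that $\omega\asymp\varphi$ near $0$, where $\varphi$ is regularly varying with index $s\in(1,3/2]$, and that $r_n=o(n\omega(\tau_n))$. There is $c_0>0$ such that every process $Z$ of Kiefer type satisfies*
$$\limsup_{n\to\infty}\frac{\|Y_n-Z(\cdot,n)\|}{n\,\omega(\tau_n)}\ge c_0\quad\text{a.s.}$$

Under (N) and the assumptions of (iii), Karamata's theorem turns (4) into $O(n\omega(\tau_n))$. This is then the exact optimal order. Part (ii) is a counterpart of the lower bound of Deheuvels (1998) for the univariate quantile process.

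## 3 Applications

### 3.1 Hölder gradients and Clayton copulas

**Corollary 3.1.** *If $\nabla C$ is Hölder continuous of order $\alpha\in(0,1]$ on $[0,1]^d$, the construction of Theorem 2.2 gives*
$$\|Y_n-K^*(\cdot,n)\|=O\big(n^{(1-\alpha)/2}(\log\log n)^{(1+\alpha)/2}+r_n\big)\quad\text{a.s.}$$
*For each $\alpha<1/2$ and $d\ge2$, there is such a copula for which no process of Kiefer type has an error of smaller order.*

In particular, (1) already holds when $\nabla C$ is Hölder continuous of order $1/(2d)$.

**Corollary 3.2.** *Let $C(u)=(u_1^a+u_2^a-1)_+^{1/a}$ be the Clayton copula with parameter $-a$.*

*If $2/3<a<1$, the optimal almost sure error among processes of Kiefer type has exact order*
$$n^{1-1/(2a)}(\log\log n)^{1/(2a)}.$$

*If $1/2\le a\le2/3$, the error $O(r_n)$ is attained and $\gamma(C)=1/4$.*

These copulas all satisfy the condition for weak convergence in Segers (2012, Condition 2.1). That condition therefore guarantees no fixed exponent below $1/2$.

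### 3.2 Approximation by arbitrary Gaussian processes

**Corollary 3.3.** *Let $C$ be any copula.*

*(a) Suppose that some centered Gaussian processes satisfy $\|Y_n-Z_n\|=O_P(b_n)$, with $b_nn^{-1/4}$ positive and nondecreasing. Then the error in (3) is $O(b_n(\log n)^{3/4})$ almost surely.*

*(b) There is a construction with centered Gaussian processes $Z_n$ and $\|Y_n-Z_n\|=o_P(\sqrt n)$ if and only if $\omega(t)=o(t)$.*

## 4 Concluding remarks

1. For a general copula we determine the power of $n$, but not the logarithmic factor. We do not know whether $t_n=\tau_n$ is always admissible without (N).
2. Theorem 2.3(ii) uses the independence of the increments in $n$. We make no claim about errors below $n^{1/4}$ for arbitrary Gaussian sequences.
3. The proof of Theorem 2.3(i) uses only that $Z_n$ and $-Z_n$ have the same law. It therefore also applies to symmetric non-Gaussian approximations.

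## 5 Proofs

The letter $c$ denotes positive constants that may depend on $C$, $d$ and other fixed parameters. We write $M^+$ for the pseudo-inverse of a matrix $M$, and $\|M\|_{op}$ for its operator norm. We use four standard facts.

**Fact 1.** We have $\mathbb E\{K(u,n)-K(v,n)\}^2\le n\sum_j|u_j-v_j|$. Dudley's entropy bound and Gaussian concentration (see Ledoux and Talagrand, 1991) therefore give, for all $u$, $\delta>0$ and $x\ge0$,
$$\mathbb P\Big(\sup_{|v-u|\le\delta}|K(v,n)-K(u,n)|>c\sqrt{n\delta}\,(1+x)\Big)\le e^{-x^2}.$$
For deterministic $\delta_n\ge1/n$, a union bound and the Borel–Cantelli lemma then give
$$\sup_{|u-v|\le\delta_n}|K(u,n)-K(v,n)|=O\big((n\delta_n\log n)^{1/2}\big)\quad\text{a.s.}$$
The same bounds hold for $\vec K$.

**Fact 2** (Chung, 1949; Csáki, 1977). The quantity $\sup_{u\in[0,1]^d}|Q_n(u)-u|$ is $O_P(n^{-1/2})$, and is almost surely at most $c\tau_n$ for large $n$. The margins $S_{jn}$ of $S_n$ satisfy
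$$\limsup_{n\to\infty}\ \sup_{n^{-1/2}\le x\le1-n^{-1/2}}\frac{|S_{jn}(x)|}{n\tau_n\sqrt{x(1-x)}}\le c\quad\text{a.s.}$$

**Fact 3** (Tropp, 2012). Let $H_i$ be independent centered symmetric $\nu\times\nu$ matrices with $\|H_i\|_{op}\le R$ and $\|\sum_i\mathbb EH_i^2\|_{op}\le v$. Then
$$\mathbb P\Big(\Big\|\sum_iH_i\Big\|_{op}\ge x\Big)\le2\nu\exp\Big(-\frac{x^2/2}{v+Rx/3}\Big).$$

**Fact 4.** Let $B=K(\cdot,1)$. Almost surely, for every $\varepsilon>0$ there is $R<\infty$ such that, for all $u$,
$$\vec B(u)=A(u)x(u)+e(u),\qquad |x(u)|\le R,\quad|e(u)|\le\varepsilon.$$

Indeed, let $(g_k)$ be an orthonormal basis of $L^2(dC)$ and put $e_k(u)=\mathrm{Cov}(g_k(U_1),\mathbb 1\{U_1\le u\})$. By Itô and Nisio (1968), $B$ has the law of a uniformly convergent series $\sum_k\zeta_ke_k$ with i.i.d. standard normal coefficients. By Cauchy–Schwarz, $|a\cdot\vec e_k(u)|\le|A(u)a|$ for all $a$. So $\vec e_k(u)$ lies in the image of the unit ball under $A(u)$, and it suffices to truncate the series.

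### 5.1 A nonlinear representation of $Y_n$

We need to approximate $S_n$ with error $o(n^{1/4})$, which the results quoted in Section 1 do not give. We use the martingale embedding method of Eldan, Mikulincer and Zhai (2020), with the following operator norm estimate.

**Lemma 5.1.** *Let $M_1,\dots,M_N$, $N\ge2$, be independent $\nu\times\nu$ matrices with $0\preceq M_i\preceq I$. Put $M=\sum_iM_i$ and $\bar M=\mathbb EM$. For $p\ge2$,*
$$\big(\mathbb E\|M^{1/2}-\bar M^{1/2}\|_{op}^p\big)^{1/p}\le c_p(\log 2\nu)^{1/2}\log N.$$

*Proof.* We have
$$M^{1/2}-\bar M^{1/2}=\frac1\pi\int_0^\infty\lambda^{1/2}R_\lambda\,d\lambda,\qquad R_\lambda=(\bar M+\lambda)^{-1}-(M+\lambda)^{-1}.$$
Since $\|R_\lambda\|_{op}\le\min(\lambda^{-1},N\lambda^{-2})$, the ranges $\lambda\le1$ and $\lambda\ge N^2$ contribute at most a constant.

For the remaining $\lambda$, put $P_i=(\bar M+\lambda)^{-1/2}M_i(\bar M+\lambda)^{-1/2}$ and $H=\sum_i(P_i-\mathbb EP_i)$. Then $0\preceq P_i\preceq I/\lambda$ and $\sum_i\mathbb EP_i\preceq I$, so Fact 3 applies with $R=v=1/\lambda$. It shows that $\min(1,\|H\|_{op})$ has $L^p$ norm at most $c_p(\lambda^{-1}\log2\nu)^{1/2}$. Moreover,
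$$R_\lambda=(\bar M+\lambda)^{-1/2}\{I-(I+H)^{-1}\}(\bar M+\lambda)^{-1/2}.$$
Together with $\|R_\lambda\|_{op}\le\lambda^{-1}$, this gives $\|R_\lambda\|_{op}\le\lambda^{-1}\min(1,2\|H\|_{op})$. The integrand thus has $L^p$ norm at most $c_p\lambda^{-1}(\log2\nu)^{1/2}$. Integrate over $[1,N^2]$. $\square$

**Lemma 5.2.** *For every copula, the sample and a Kiefer process can be defined so that $\|S_n-K(\cdot,n)\|=O(n^{1/5})$ almost surely.*

*Proof.* We first treat a block of $N=2^q$ observations, $q\ge1$. Fix $p=5(d+3)$.

*Step 1: encoding.* Let $\mathcal D$ be the family of products of $d+1$ dyadic intervals $(k2^{-l},(k+1)2^{-l}]\subset(0,1]$, each with its own level $0\le l\le q$. Its cardinality $\nu$ is at most $(2N)^{d+1}$. For $i\le N$, put
$$\chi_i=\big(\mathbb 1\{(U_i,i/N)\in J\}\big)_{J\in\mathcal D}.$$
These vectors are independent, and $|\chi_i|^2=\beta:=(q+1)^{d+1}$. Each takes at most $N^d$ values, at mutual distances at least $1$.

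*Step 2: embedding.* Let $\Theta_i(t)=t\chi_i+W_i(t)$, where the $W_i$ are independent Brownian motions in $\mathbb R^\nu$, independent of the sample. Let $(\mathcal F_t)$ be the filtration of all the $\Theta_i$. Let $a_i(t)$ and $\Gamma_i(t)$ be the conditional mean and covariance of $\chi_i$ given $\mathcal F_t$.

The conditional law of $\chi_i$ is proportional to $\mathbb P(\chi_i=x)\exp(x\cdot\Theta_i(t)-t|x|^2/2)$. Itô's formula gives $da_i=\Gamma_i\,d\tilde W_i$, where the innovations $\tilde W_i(t)=\Theta_i(t)-\int_0^ta_i$ are independent Brownian motions. Hence $V=\sum_i(a_i-\mathbb E\chi_i)$ is a continuous martingale with bracket $\int M(t)\,dt$, where $M=\sum_i\Gamma_i^2$.

Take a further independent Brownian motion $W'$, and let $\Pi(t)$ be the projection onto the range of $M(t)$. By Lévy's theorem,
$$W=\int(M^{1/2})^+dV+\int(I-\Pi)\,dW'$$
is a Brownian motion, and $V=\int M^{1/2}dW$. Put
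$$T=8(d+p)\log N,\qquad G_1=\int_0^T(\mathbb EM(t))^{1/2}dW(t).$$
The vector $G_1$ is centered Gaussian with the covariance of $V(T)$. For fixed $t$, the $\Gamma_i(t)$ are independent and $\|\Gamma_i(t)\|_{op}\le\beta$, so Lemma 5.1 applies to the matrices $\Gamma_i(t)^2/\beta^2$. By the Burkholder–Davis–Gundy and Minkowski inequalities, every coordinate of $V(T)-G_1$ has $L^p$ norm at most $c\sqrt T\beta q^{3/2}\le c\beta q^2$.

*Step 3: the remainder.* Let $\hat\chi_i$ be the possible value of $\chi_i$ nearest to $\Theta_i(T)/T$. The Gaussian tail bound gives $\mathbb P(\hat\chi_i\ne\chi_i)\le N^de^{-T/8}=N^{-p}$. As $\hat\chi_i$ is $\mathcal F_T$-measurable,
$$(\mathbb E|\chi_i-a_i(T)|^p)^{1/p}\le2(\mathbb E|\chi_i-\hat\chi_i|^p)^{1/p}\le4\sqrt\beta/N.$$
So $V'=\sum_i(\chi_i-a_i(T))$ has $L^p$ norm at most $4\sqrt\beta$. It is uncorrelated with $V(T)$. Let $G_2$ be an independent centered Gaussian vector with the covariance of $V'$. Then $G=G_1+G_2$ is Gaussian with the covariance of $\sum_i(\chi_i-\mathbb E\chi_i)$. Corresponding coordinates of these two vectors differ by at most $c\beta q^2$ in $L^p$.

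*Step 4: return to $S_k$.* For $u\in\{0,1/N,\dots,1\}^d$ and $k\le N$, the box $(0,u]\times(0,k/N]$ is a disjoint union of at most $\beta$ members of $\mathcal D$. Summing the corresponding coordinates of $G$ gives an array with the law of $(K(u,k))$. Each entry is within $c\beta^2q^2$ of $S_k(u)$ in $L^p$. Extend the array to a Kiefer process on $[0,1]^d\times[0,N]$ by a regular conditional distribution. The largest error on the grid exceeds $N^{1/5}$ with probability at most
$$c(2N)^{d+1}(\beta^2q^2)^pN^{-p/5}\le c/N.$$

Rounding $u$ down to the grid changes $S_k(u)$ by at most $d$ plus the numbers of observations in $d$ coordinate slabs of width $1/N$. Each of these counts is binomial with mean $1$, so it exceeds $x$ with probability at most $e^{2-x}$. Fact 1 controls the effect of rounding on $K(u,k)$. A union bound gives
$$\mathbb P\Big(\max_{k\le N}\|S_k-K(\cdot,k)\|>3N^{1/5}\Big)\le c/N.$$

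Finally, concatenate independent blocks of lengths $2,4,8,\dots$, apply the Borel–Cantelli lemma, and sum the geometric series of errors. $\square$

Unless stated otherwise, we now work on the space of Lemma 5.2.

**Lemma 5.3.** *For every copula,*
$$n(Q_n(u)-u)=-\vec K(u,n)+R_n'(u),\qquad u\in[0,1]^d,\tag{5}$$
$$Y_n(u)=K(u,n)+n\{C(u-\vec K(u,n)/n)-C(u)\}+R_n(u),\qquad u\in\mathbb R^d.\tag{6}$$
*Both remainders are almost surely $O(r_n)$, uniformly in $u$. They are $O_P(n^{1/4})$ along every deterministic sequence of points.*

*Proof.* On the cube,
$$Y_n(u)=S_n(Q_n(u))+n\{C(Q_n(u))-C(u)\},\tag{7}$$
and each coordinate of $n(Q_n(u)-u)+\vec S_n(Q_n(u))$ lies in $[0,1]$. By Lemma 5.2 and Facts 1 and 2, replacing $S_n(Q_n(u))$ by $K(u,n)$, and $\vec S_n(Q_n(u))$ by $\vec K(u,n)$, produces errors of the stated sizes. This proves (5). Since $C$ is Lipschitz, it also proves (6) on the cube. The $j$th coordinate of $\vec K(u,n)$ vanishes when $u_j\notin(0,1)$, so (6) extends to $\mathbb R^d$. $\square$

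### 5.2 Properties of the modulus

Put $\Omega(t)=\omega(t)+t^{3/2}$ and $\Omega^*(t)=t\int_0^t\Omega(x)x^{-2}dx$.

The $j$th row of $A(u)$ vanishes when $u_j\notin(0,1)$. Hence $C(u+A(u)x)$ is unchanged when $u$ is projected onto the cube, and the supremum in (2) may be taken over $u\in\mathbb R^d$. The map $\Sigma$ is Lipschitz, so
$$\|A(u)-A(v)\|_{op}\le\|\Sigma(u)-\Sigma(v)\|_{op}^{1/2}\le c|u-v|^{1/2}.\tag{8}$$
We also use the following identity, valid for integers $m\ge1$:
$$\Delta^2_{mh}g(u)=\sum_{|j|<m}(m-|j|)\,\Delta_h^2g(u+jh).\tag{9}$$

**Lemma 5.4.** *Let $u,x,y\in\mathbb R^d$.*

*(a) $|\Delta^2_{A(u)y}C(u+A(u)x)|\le\omega(|y|)+c|y||x|^{1/2}$.*

*(b) $\Omega(\lambda t)\le c(1+\lambda)^{5/2}\Omega(t)$ for all $\lambda,t>0$, and likewise for $\Omega^*$.*

*(c) For $0<t\le1$,*
$$|C(u+A(u)x)-C(u)-D_t(u)\cdot A(u)x|\le c(1+|x|/t)^{5/2}\Omega(t).$$

*(d) If $\Omega^*(1)<\infty$ and $|x|\le t\le1$, then*
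$$|C(u+A(u)x)-C(u)-D(u)\cdot A(u)x|\le c\,\Omega^*(t).$$

*Proof.* We may take $u$ in the cube.

(a) Put $v=u+A(u)x$. By (8), replacing the step $A(u)y$ by $A(v)y$ changes the second difference at $v$ by at most $c|y||x|^{1/2}$.

(b) By (9) and (a), $\omega(mt)\le m^2\{\omega(t)+cm^{1/2}t^{3/2}\}$. The claim for $\Omega$ follows by monotonicity, and that for $\Omega^*$ by a change of variable.

(c) Put
$$g(x)=\mathbb E\,C(u+A(u)x+t^2\zeta'),\qquad \bar g(x)=\mathbb E\,g(x+t\zeta).$$
Then $|g(x)-C(u+A(u)x)|\le ct^2$ and $\nabla\bar g(0)=A(u)D_t(u)$. By the symmetry of $\zeta$,
$$\bar g(x)-g(x)=\tfrac12\mathbb E\,\Delta^2_{t\zeta}g(x),\qquad\nabla^2\bar g(x)=\frac1{2t^2}\mathbb E\big[(\zeta\zeta^\top-I)\Delta^2_{t\zeta}g(x)\big].$$
For $|x|\le\lambda t$ with $\lambda\ge1$, parts (a) and (b) give $|\Delta^2_{t\zeta}g(x)|\le c\lambda^{1/2}(1+|\zeta|)^{5/2}\Omega(t)$. On that ball, therefore,
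$$|\bar g-g|+t^2\|\nabla^2\bar g\|_{op}\le c\lambda^{1/2}\Omega(t).$$
Taylor's formula for $\bar g$ gives (c).

(d) Applying (c) at the scales $2^{-l}$ and $2^{-l-1}$, with $|x|=2^{-l}$, and then (b), we get
$$|A(u)\{D_{2^{-l}}(u)-D_{2^{-l-1}}(u)\}|\le c2^l\Omega(2^{-l})\le c\int_{2^{-l-1}}^{2^{-l}}\Omega(z)z^{-2}dz.$$
Choose $k$ with $2^{-k}\le t<2^{1-k}$. Sum over $l\ge k$, and use (c) at the scale $2^{-k}$. $\square$

### 5.3 Proof of Theorem 2.2

We claim that, almost surely, uniformly in $u$,
$$-\vec K(u,n)/n=A(u)x_n(u)+O(r_n/n),\qquad|x_n(u)|=O(t_n).\tag{10}$$

Let $v\in\{0,1/n,\dots,1\}^d$. Almost surely $\vec K(v,n)$ lies in the range of $A(v)$. The Gaussian vector $n^{-1/2}A(v)^+\vec K(v,n)$ has a projection as its covariance matrix. So the largest of these vectors over the grid has norm $O(\sqrt{\log n})$ almost surely. This proves (10) on the grid with $t_n=(n^{-1}\log n)^{1/2}$. By Fact 1 and (8), passing to a general $u$ adds an error $O(\sqrt{\log n}/n)$.

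Now assume (N), and put $\Lambda(u)=\mathrm{diag}(\sqrt{u_j(1-u_j)})$. Use Fact 2 and Lemma 5.2 for the coordinates with $u_j\in[n^{-1/2},1-n^{-1/2}]$, and Fact 1 for the others. This gives
$$-\vec K(u,n)/n=\Lambda(u)y_n(u)+O(r_n/n),\qquad |y_n(u)|=O(\tau_n).$$
By (N), $\Lambda(u)y=A(u)x$ for some $x$ with $|x|\le\kappa^{-1/2}|y|$. So (10) holds with $t_n=\tau_n$.

By (6) and (10),
$$Y_n(u)-K^*_{t_n}(u,n)=n\{C(u+A(u)x_n(u))-C(u)-D_{t_n}(u)\cdot A(u)x_n(u)\}+O(r_n).$$
Lemma 5.4(c) gives (3), because $r_n$ and $nt_n^{3/2}$ are both $O((nt_n\log n)^{1/2})$. The same computation with $D$, using parts (b) and (d), gives (4).

Finally, suppose $\Omega^*(1)<\infty$, so that $\Omega^*(t)=o(t)$. By Fact 4 and Lemma 5.4(d), for small $t$,
$$\sup_u\big|t^{-1}\{C(u+t\vec B(u))-C(u)\}-D(u)\cdot\vec B(u)\big|\le c\,\Omega^*(Rt)/t+c\varepsilon.$$
Thus $D\cdot\vec B$ is a uniform limit of continuous functions that do not involve $D$. By scaling, the same holds for each $D\cdot\vec K(\cdot,n)$. $\square$

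### 5.4 Proof of Theorem 2.3

For (i) and (iii), we look at a point where the second difference of $C$ is largest. A random shift of that point can then only decrease it, up to a small error. This one-sided behavior is incompatible with a centered Gaussian approximation.

Given $t$ with $\omega(t)>0$, compactness provides a point $u$, a sign $\sigma$, and a vector $y$ in the range of $A(u)$ with $|y|\le1$, such that $h=tA(u)y$ satisfies $\sigma\Delta_h^2C(u)=\omega(t)$. Put
$$Lg=\frac{\sigma\Delta_h^2g(u)}{\omega(t)},\qquad f(x)=\frac{\sigma\Delta_h^2C(u+tA(u)x)}{\omega(t)},\qquad\eta=\frac{t^{3/2}}{\omega(t)}.$$
All these objects depend on $t$. We have $|Lg|\le4\|g\|/\omega(t)$, and Lemma 5.4(a) gives
$$f(0)=1,\qquad|f(x)|\le1+c\eta|x|^{1/2}.\tag{11}$$

**Proof of (i).** We first show that there is a constant $c_1$ such that
$$\omega(t)\le\tfrac13\omega(2t)+c_1b_n/n\qquad\text{for }t=n^{-1/2},\ n\ge1.\tag{12}$$
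Suppose not. Along a subsequence, $\omega(2t)<3\omega(t)$ and $n\omega(t)/b_n\to\infty$. Since $b_n\ge b_1n^{1/4}$, we also have $\eta\to0$.

Apply (6) at $u$ and $u\pm h$. By Fact 1, the values of $K(\cdot,n)$ and $\vec K(\cdot,n)$ at these points differ by $O_P(n^{1/4})$. Hence
$$LY_n/n=f(\xi)-1+o_P(1),\qquad\xi=-A(u)^+\vec K(u,n)/(nt).\tag{13}$$
As $f(x)$ depends only on $A(u)x$, the variable $f(\xi)$ has the law of $f(\zeta)$. By (11), $\mathbb P(LY_n/n>\varepsilon)\to0$ for every $\varepsilon>0$.

This last statement concerns only the law of $Y_n$, so it also holds on the space carrying $Z_n$. There, $LY_n/n-LZ_n/n\to0$ in probability. Since $LZ_n$ is symmetric, $LZ_n/n\to0$ in probability, and hence so does $LY_n/n$. By (13), $f(\zeta)\to1$ in probability.

Consequently $f\to1$ in Lebesgue measure on the ball of radius $2$. We can thus choose points $x$ with $|x|\le1$ such that $f(x)$, $f(x+y)$ and $f(x-y)$ all tend to $1$. By (9) and Lemma 5.4(a),
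$$f(x+y)+2f(x)+f(x-y)=\frac{\sigma\Delta^2_{2h}C(u+tA(u)x)}{\omega(t)}\le\frac{\omega(2t)}{\omega(t)}+c\eta\le3+o(1).$$
The left side tends to $4$. This contradiction proves (12).

We now iterate, as in the inverse theorems of Berens and Lorentz (1972). For $l\le k$ we have $b_{4^l}\le2^{(l-k)/2}b_{4^k}$. Since $2^{3/2}<3$,
$$\omega(2^{-k})\le c\sum_{l=0}^k3^{l-k}4^{-l}b_{4^l}\le c\,4^{-k}b_{4^k}\sum_{l=0}^k(2^{3/2}/3)^{k-l}\le c\,4^{-k}b_{4^k}.$$
The monotonicity of $\omega$ and of $b_n$ gives (i) for all $n$.

**Proof of (ii).** Suppose that such a $Z$ exists. By (i), $\omega(t)=O(t^{3/2})$. Some bivariate margin of $C$ is neither $\min(u_1,u_2)$ nor $(u_1+u_2-1)_+$. Relabel so that it is the margin of the first two coordinates. Set the other coordinates equal to $1$ and omit them.

The two diagonals cut the unit square into four open triangles. On these triangles the $2\times2$ matrix $\Sigma(u)$ is invertible, because two nonconstant indicators are perfectly correlated only if they are equal or complementary. By Lemma 5.4(d), locally uniformly on the triangles,
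$$C(v+e)-C(v)=D(v)\cdot e+O(|e|^{3/2}).$$
So $C$ is differentiable there. Expanding $C(w+e)-C(w)$ about both $v$ and $w$, with $|e|=|v-w|$, shows that its gradient is locally Hölder continuous of order $1/2$.

If the gradient took only values in $\{0,1\}^2$, then $C$ would be affine on each triangle, with $C(1/2,1/2)\in\{0,1/2\}$. It would be one of the two excluded copulas. After exchanging the coordinates if necessary, we therefore have a point $u$ in one of the triangles with $\theta:=\partial_1C(u)\in(0,1)$.

Put $\delta=\varepsilon_nn^{-1/2}$. Here $\varepsilon_n\to0$ so slowly that $n\delta\to\infty$ and the approximation errors at times $n$ and $2n$ are $o_P(\sqrt{n\delta})$. For $N\in\{n,2n\}$, let
$$J_N=\{i\le N:\ Q_{1N}(u_1)<U_{1i}\le Q_{1N}(u_1+\delta)\}.$$
This set has $N\delta+O(1)$ elements, and
$$I_N:=Y_N(u_1+\delta,u_2)-Y_N(u)=\sum_{i\in J_N}\mathbb 1\{U_{2i}\le Q_{2N}(u_2)\}-N\{C(u_1+\delta,u_2)-C(u)\}.$$

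Condition on the first coordinates, which determine $J_N$. The $U_{2i}$ are then independent. For $i\in J_N$, the $U_{1i}$ are uniformly within $O_P(n^{-1/2})$ of $u_1$, and near $u_2$ the conditional distribution function of $U_{2i}$ is $\partial_1C(U_{1i},\cdot)$.

Fix $R$. By the Hölder bound, with probability tending to $1$, the conditional mean number of $i\in J_N$ with $|U_{2i}-u_2|\le Rn^{-1/2}$ is $O(n\delta\,n^{-1/4})=o(\sqrt{n\delta})$. Since $Q_{2N}(u_2)-u_2=O_P(n^{-1/2})$, we may replace $Q_{2N}(u_2)$ by $u_2$. Applying the Hölder bound to the centering term as well, we obtain
$$I_N=\sum_{i\in J_N}\big[\mathbb 1\{U_{2i}\le u_2\}-\partial_1C(U_{1i},u_2)\big]+o_P(\sqrt{n\delta}).$$

The intervals defining $J_n$ and $J_{2n}$ have expected length $O(\delta)=o(n^{-1/2})$. By (5), $\sqrt n\{Q_{1,2n}(u_1)-Q_{1n}(u_1)\}$ has a nondegenerate normal limit. Hence $J_n$ and $J_{2n}$ are disjoint with probability tending to $1$. The conditional Lindeberg theorem now shows that $(I_n,I_{2n})/\sqrt{n\delta}$ converges in law to a pair of independent centered normal variables, with variances $\theta(1-\theta)$ and $2\theta(1-\theta)$.

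The corresponding pair formed from $Z$ has the same limit. It is Gaussian, so its covariance matrix converges. By independence of increments, its covariance equals the variance of its first component. Hence $\theta(1-\theta)=0$, a contradiction.

**Proof of (iii).** The assumptions imply $t^{3/2}=o(\omega(t))$. By Karamata's theorem, $\Omega^*(t)\le c\varphi(t)$ for small $t$. In particular, the error in (4) is $o(\sqrt n)$.

Suppose first that $Z$ and $K^*$ have different covariances. Then some linear combination of two point evaluations has different variances under $Z(\cdot,1)$ and $K^*(\cdot,1)$. Applied to $Z(\cdot,n)$ and to $Y_n$, it obeys laws of the iterated logarithm with different constants. So $\limsup\|Y_n-Z(\cdot,n)\|/(n\tau_n)>0$ almost surely, which suffices because $\omega(t)=o(t)$. We may therefore assume that $Z$ has the law of $K^*$.

Since $s<2$, we can fix an integer $m$ with $\omega(mt)\le m^2\omega(t)/2$ for all small $t$. Take
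$$n=n_k=k^k,\qquad t=\tau_{n_k}/m,$$
and let $k\to\infty$. Then $\eta\to0$. Define
$$\ell(x)=\sigma tA(u)\,\Delta_h^2D(u+tA(u)x)/\omega(t).$$
Apply Lemma 5.4(d) and (8) at the three points that define $f(x)$. For fixed $\delta\in(0,1]$, uniformly in $|x|\le m$ and $|z|\le\delta$, we get
$$|f(x+z)-f(x)-\ell(x)\cdot z|\le c\delta^s+o(1),\tag{14}$$
where $c$ does not depend on $\delta$.

Taking $\delta=1$ and using (11) shows that $\ell$ is uniformly bounded on $|x|\le m$. Taking $x=0$ and using (11) gives $\delta|\ell(0)|\le c\delta^s+o(1)$. Since $s>1$ and $\delta$ is arbitrary, $\ell(0)\to0$.

By (9), $\sum_{|j|<m}(m-|j|)f(jy)\le m^2/2$, and the weights sum to $m^2$. So some $a_k=jy$ with $|j|<m$ has $f(a_k)\le1/2$. By (14), there is a fixed $\delta>0$ such that, for large $k$,
$$f(x)\le3/4\quad\text{whenever }|x-a_k|\le2\delta.\tag{15}$$

Put $\xi_k=-A(u)^+\vec K(u,n_k)/(n_kt)$. From (6), Fact 1 and $r_n=o(n\omega(t))$, we have almost surely
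$$LY_{n_k}/n_k=f(\xi_k)-1+o(1),\qquad LK^*(\cdot,n_k)/n_k=\ell(0)\cdot\xi_k+o(1).\tag{16}$$
Let $P_k$ be the projection onto the range of $A(u)$. The Gaussian vector $\xi_k$ has covariance $m^2P_k/\log\log n_k$, and $\log\log n_k\sim\log k$. So $(\xi_k)$ is almost surely bounded, and
$$LK^*(\cdot,n_k)/n_k\to0\quad\text{a.s.}\tag{17}$$

Write $\xi_k=\xi_k'+\xi_k''$, where $\xi_k'$ is the contribution of $\vec K(u,n_{k-1})$. The covariance of $\xi_k'$ is $O(1/k)$, so $\xi_k'\to0$ almost surely. The $\xi_k''$ are independent, with covariance $v_kP_k$, where $v_k\sim m^2/\log k$. Since $P_ka_k=a_k$, shifting the Gaussian density and using the symmetry of the ball gives
$$\mathbb P(|\xi_k''-a_k|\le\delta)\ge e^{-|a_k|^2/(2v_k)}\,\mathbb P(|\xi_k''|\le\delta)\ge k^{-1/2+o(1)}.$$
By the second Borel–Cantelli lemma, (15) and (16),
$$\liminf_kLY_{n_k}/n_k\le-1/4\quad\text{a.s.}\tag{18}$$

Statement (17) depends only on the law of $K^*$, and (18) only on the law of the sample. Both therefore hold under any coupling, with $Z$ in place of $K^*$. It follows that
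$$\limsup_{n\to\infty}\frac{\|Y_n-Z(\cdot,n)\|}{n\,\omega(\tau_n/m)}\ge\frac1{16}\quad\text{a.s.}$$
Since $\omega(\tau_n/m)\asymp\omega(\tau_n)$, this proves (iii). $\square$

### 5.5 Proof of Theorem 2.1

Suppose $s(C)>1$, and let $1<s<\min(s(C),3/2)$. Then (4) gives an error $O(n^{1-s/2}\log n)$. If $s(C)=1$, take $Z=0$; by (6) and Fact 1, $\|Y_n\|=O(\sqrt{n\log n})$ almost surely. This proves the upper bound.

Conversely, suppose that a process of Kiefer type has error $O_P(n^\gamma)$. Theorem 2.3(ii) gives $\gamma\ge1/4$. Theorem 2.3(i) then gives $\omega(t)=O(t^{2-2\gamma})$, so $\gamma\ge1-s(C)/2$.

For an arbitrary centered Gaussian sequence with error $O_P(n^\gamma)$, Theorem 2.3(i) gives $\max(\gamma,1/4)\ge1-s(C)/2$. If $s(C)<3/2$, this forces $\gamma\ge1-s(C)/2$. $\square$

### 5.6 Proofs of the corollaries

A step $h=A(u)y$ with $|y|\le t$ satisfies $|h_j|\le t\sqrt{u_j(1-u_j)}$. If $u_j\pm h_j$ leaves $[0,1]$, then $|h_j|\le t^2$, and replacing $h_j$ by $0$ costs $O(t^2)$. In upper bounds on $\omega$, we may thus assume that $u\pm h$ lie in the cube.

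**Corollary 3.1.** Apply Taylor's formula in (7), with remainder $O(n\tau_n^{1+\alpha})$. Then use (5) and $S_n(Q_n(u))=K(u,n)+O(r_n)$. This gives the upper bound.

For sharpness, let $\psi$ have compact support in $(0,1)$ and satisfy $|\psi'|\le1/2$. Take it smooth away from $1/2$ and equal to $|x-1/2|^{1+\alpha}$ near $1/2$. Put
$$C(u)=\{u_1u_2+\psi(u_1)u_2(1-u_2)\}\,u_3\cdots u_d.$$
This is a copula with density at least $1/2$, so (N) holds. Its gradient is Hölder continuous of order $\alpha$, so $\omega(t)=O(t^{1+\alpha})$. A step in the first coordinate at the center of the cube gives the reverse bound. Now apply Theorem 2.3(iii).

**Corollary 3.2.** Put $s=1/a\in(1,2]$. By Theorems 2.1–2.3, it suffices to prove (N) and $\omega(t)\asymp t^s$.

Let $\varrho(u)$ be the correlation of the two indicators, and put $w=[u_1u_2/\{(1-u_1)(1-u_2)\}]^{1/2}$. Since $(u_1+u_2-1)_+\le C(u)\le u_1u_2$, we have
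$$-\min(w,1/w)\le\varrho\le0.$$
Suppose that $\varrho\to-1$ along a convergent sequence of points. Then $w\to1$, so the limit lies on the line $u_1+u_2=1$. At interior points of this line $C>0$, and hence $\varrho>-1$. At the corner $(0,1)$, the condition $w\to1$ gives $1-u_2\sim u_1$. Then $C(u)=u_1\{1-O(u_1^{1-a})\}$, so $\varrho\to0$. The other corner is symmetric. Thus $\varrho$ stays away from $\pm1$, which is (N).

For the upper bound on $\omega$, put $\mu=\min(u_1,u_2)$. If $\mu\le4t^2$, the three values of $C$ in the second difference are at most $6t^2$. Otherwise $|h_j|\le u_j/2$. On $[-1,1]$, the function $\phi(z)=\sum_j(u_j+zh_j)^a-1$ then satisfies
$$\phi\le c\mu^a,\qquad|\phi'|\le ct,\qquad|\phi''|\le ct^2\mu^{a-1}.$$
The oscillation of $(\phi_+^s)'=s\phi_+^{s-1}\phi'$ is therefore at most
$$c\{t^{s-1}t+\mu^{a(s-1)}t^2\mu^{a-1}\}=c(t^s+t^2).$$
Hence $\omega(t)=O(t^s)$.

For the lower bound, take $u=(2^{-s},2^{-s})$ and $h=(ct,ct)$, which (N) allows for small $c$. Then $C(u)=C(u-h)=0$, while $C(u+h)\asymp t^s$.

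**Corollary 3.3.** (a) Put $m=\lfloor t_n^{-2}\rfloor$. By Theorem 2.3(i), for large $n$,
$$n\omega(t_n)\le cn\,b_m/m\le c\,b_n(n/m)^{3/4}\le c\,b_n(\log n)^{3/4}.$$
The second term of (3) obeys the same bound.

(b) Suppose that the error is $o_P(\sqrt n)$. It is then $O_P(b_n)$ for some positive $b_n=o(\sqrt n)$. Replace $b_n$ by $n^{1/4}\max_{k\le n}b_kk^{-1/4}$, which is still $o(\sqrt n)$. Theorem 2.3(i) gives $\omega(t)=o(t)$.

Conversely, suppose $\omega(t)=o(t)$. Take $t=n^{-1/2}$ and $Z_n=K_t^*(\cdot,n)$. By (6), $n^{-1/2}\|Y_n-Z_n\|$ differs by $o_P(1)$ from a variable with the law of
$$\sup_u\big|t^{-1}\{C(u-t\vec B(u))-C(u)\}+D_t(u)\cdot\vec B(u)\big|.$$
By Fact 4 and Lemma 5.4(c), this is at most $c(1+R)^{5/2}\Omega(t)/t+c\varepsilon$. It therefore tends to $0$ almost surely. $\square$
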